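# Primal Recovery without Averaging in Incremental Subgradient Algorithms for the Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** When the incremental subgradient algorithm is applied to the Lagrangian dual of the generalized assignment problem, each cycle puts every job on one machine. We ask how nearly feasible this integral assignment is. Let there be $m$ jobs, $n\ge2$ machines and a feasible linear relaxation. Let $\bar p$ be the largest processing time and $\rho$ the largest ratio between two processing times of one job. For any fixed job order, and step sizes with $\sum_k\alpha_k=\infty$ and $\alpha_{k+1}/\alpha_k\to1$, we prove that the limit superior of the overload is at most
$$K_n\,\bar p\,\min\{m,\ \rho^{\lfloor (n-1)/2\rfloor}\sqrt m\},$$
where $K_n$ depends only on $n$. For $\rho\ge2$ and large $m$, this is sharp up to a factor depending on $n$. For $\rho=1$ the bound improves to $2(n-1)\bar p$. The dynamic step size rule recommended by Yang and Wang behaves differently. For every constant relaxation parameter, there are four-machine instances, with $\rho$ and $\bar p$ bounded independently of $m$, on which it produces an overload of order $m$ in every cycle. Deleting one term from the rule restores the bounds above.

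**Keywords** Incremental subgradient algorithm; Dynamic step size; Generalized assignment problem; Primal recovery

## 1 Introduction

We study the generalized assignment problem
$$\min\ \operatorname{cost}(y):=\sum_{i,j}a_{ij}y_{ij}\quad\text{s.t.}\quad \sum_{j=1}^ny_{ij}=1,\quad \sum_{i=1}^mp_{ij}y_{ij}\le t_j,\quad y_{ij}\in\{0,1\},\tag{1.1}$$
where job $i$ costs $a_{ij}$ and takes time $p_{ij}>0$ on machine $j$, and $n\ge2$. Pricing the capacities $t_j$ gives the separable concave problem
$$\max_{x\in X:=\mathbb R^n_+}f(x):=\sum_{i=1}^mf_i(x),\qquad f_i(x):=\min_j\{a_{ij}+p_{ij}x_j\}-\frac{\langle t,x\rangle}{m}.\tag{1.2}$$

The ordinary subgradient algorithm for (1.2) lets all jobs choose a machine at the same prices. Their choices can stay far from feasible. Take two machines of capacity $m/2$ and unit jobs of zero cost, with ties broken by machine index. Then every iteration sends all jobs to one machine.

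The incremental subgradient algorithm of Nedić and Bertsekas [2] changes the prices after each job. Starting from $\varphi_{0,k}=x^k\in X$, its $k$th cycle computes, for $i=1,\dots,m$,
$$j(i,k)\in\operatorname*{Argmin}_j\{a_{ij}+p_{ij}(\varphi_{i-1,k})_j\},\tag{1.3}$$
$$\varphi_{i,k}=(\varphi_{i-1,k}+\alpha_kg_{i,k})^+,\qquad g_{i,k}:=p_{i,j(i,k)}e_{j(i,k)}-t/m,\tag{1.4}$$
and sets $x^{k+1}=\varphi_{m,k}$. Here $\alpha_k>0$, and ties may be broken arbitrarily. Dynamic step sizes of the kind analysed by Goffin and Kiwiel [3] were adapted to this algorithm in [2]. Yang and Wang [1] proposed two further rules, tested them on (1.2), and recommended the one whose target gap is $\delta_0/\sqrt l$ after $l$ unsuccessful cycles.

These works evaluate the dual values. However, the choices (1.3) also form an integral assignment $y^k$, which we call the *cycle assignment*. Its overload is
$$\operatorname{ov}(y^k):=\max_j\Big(\sum_ip_{ij}y^k_{ij}-t_j\Big)^+ .$$
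Our question is: **does $y^k$ itself nearly solve (1.1), and does the answer depend on the step size rule?**

Primal solutions are usually recovered by averaging over iterations [4, 5], which gives fractional points. An integral point then needs a second procedure, such as the rounding of Shmoys and Tardos [6] or the Shapley–Folkman schemes of [7, 8]. Rounding an optimal fractional point gives overload at most $\bar p$ [6], and we do not improve on that. Our subject is what the iteration produces unaided.

The closest results that we know come from online linear programming. For fixed $n$, Li, Sun and Ye [9] showed that one pass with per-job price updates has expected violation $O(\sqrt m)$, provided that the data are independent and identically distributed or the order is random. Gao, Ge, Sun and Ye [10] sharpened these bounds and considered repeated copies of the jobs, again in random order and with an averaged output. We know of no sublinear bound for the individual cycle assignments of (1.1) in an arbitrary fixed order.

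We obtain such a bound for slowly varying step sizes, together with a cost estimate and, for constant steps, a finite-time estimate (Theorem 3.1). The bound does not depend on $m$ when $\rho=1$ (Theorem 3.2). For $\rho\ge2$, both the factor $\sqrt m$ and the exponent $\lfloor(n-1)/2\rfloor$ are sharp (Theorem 4.1). With a constant relaxation parameter, the rule of [1] can keep the overload at order $m$ forever (Theorem 4.2), while a simplified rule satisfies our bounds (Theorem 3.3).

Section 2 fixes the notation. Section 3 states the algorithms and proves the upper bounds, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The positive and negative parts of $w$ are $w^+$ and $w^-$. For an index set $S$, $w_S$ is the restriction of $w$ to $S$ and $w(S):=\sum_{j\in S}w_j$. Put
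$$\bar p:=\max_{i,j}p_{ij},\qquad \rho:=\max_{i,j,j'}\frac{p_{ij}}{p_{ij'}},\qquad q:=\Big\lfloor\frac{n-1}2\Big\rfloor,$$
$$C_i:=\max_j\|p_{ij}e_j-t/m\|,\qquad C:=\sum_iC_i,\qquad r^k:=\frac{x^{k+1}-x^k}{\alpha_k}.$$
Then $f_i$ is $C_i$-Lipschitz and $\|r^k\|\le C$. Constants such as $K_n$ depend only on their subscripts and may change from line to line.

Throughout, the linear relaxation of (1.1) is assumed feasible. Hence (1.2) has a nonempty solution set $X^*$. Its value $f^*$ equals that of the relaxation, so it is a lower bound for (1.1). Let $d(x)$ be the distance from $x$ to $X^*$.

**Proposition 2.1** ([2, Lemma 2.1]). *For all $x\in X$ and $k\ge0$,*
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-2\alpha_k\big(f(x)-f(x^k)\big)+\alpha_k^2C^2.$$

Since $f$ and $X$ are polyhedral, Hoffman's error bound [11] gives the following.

**Proposition 2.2.** *There is $\mu\in(0,C]$ such that $f^*-f(x)\ge\mu\,d(x)$ for all $x\in X$.*

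## 3 Cycle assignments of incremental subgradient algorithms and their feasibility properties

We first restate the recommended rule of [1] for maximization. Its stopping test for dual optimality is omitted.

**Algorithm 3.1** ([1, Algorithm 3.3]).

**Step 0** Choose $x^0\in X$ and $\delta_0>0$. Put $k=l=0$ and $f_{rec}^{-1}=-\infty$.

**Step 1** Put $f^k_{rec}=\max\{f_{rec}^{k-1},f(x^k)\}$ and $\Delta_k=\delta_l$.

**Step 2** If $f(x^k)\ge f_{rec}^{k-1}+\Delta_k/2$, put $f^k_{lev}=f^k_{rec}+\Delta_k$. Otherwise put $f^k_{lev}=f^{k-1}_{rec}+\Delta_k$, increase $l$ by one, and put $\delta_l=\delta_0/\sqrt l$.

**Step 3** Perform the cycle (1.3)–(1.4) with
$$\alpha_k=\gamma_k\frac{f^k_{lev}-f(x^k)}{C^2},\qquad 0<\underline\gamma\le\gamma_k\le\overline\gamma<2.\tag{3.1}$$
Increase $k$ by one and return to Step 1.

The numerator in (3.1) is $\Delta_k$ plus the difference between a record value and $f(x^k)$. Our variant deletes that difference.

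**Algorithm 3.2.** Fix $\gamma\in(0,1)$ and follow Algorithm 3.1 with (3.1) replaced by $\alpha_k=\gamma\Delta_k/C^2$.

In both algorithms,
$$\Delta_{k+1}\le\Delta_k\le\sqrt2\,\Delta_{k+1}.\tag{3.2}$$
We call step sizes *slowly varying* if
$$\sum_k\alpha_k=\infty\qquad\text{and}\qquad\alpha_{k+1}/\alpha_k\to1.\tag{3.3}$$

The first lemma reduces our question to estimating $r^k$. It uses the telescoping argument familiar from [9].

**Lemma 3.1.** *For any step sizes, $\operatorname{ov}(y^k)\le\max_j(r^k_j)^+$ and*
$$\operatorname{cost}(y^k)\le f(x^k)+\tfrac12\alpha_kC^2+\|r^k\|\max\{\|x^k\|,\|x^{k+1}\|\}.$$

*Proof.* By (1.4), $\sum_ig_{i,k}\le r^k$ coordinatewise. The left side is the vector of loads minus $t$, which gives the first claim.

For the second, we have $a_{i,j(i,k)}=f_i(\varphi_{i-1,k})-\langle\varphi_{i-1,k},g_{i,k}\rangle$, where
$$f_i(\varphi_{i-1,k})\le f_i(x^k)+\alpha_kC_i\sum_{i'<i}C_{i'},$$
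$$-\langle\varphi_{i-1,k},g_{i,k}\rangle\le\frac{\|\varphi_{i-1,k}\|^2-\|\varphi_{i,k}\|^2}{2\alpha_k}+\frac{\alpha_kC_i^2}2.$$
Summation over $i$ gives $\operatorname{cost}(y^k)\le f(x^k)+\frac12\alpha_kC^2-\frac12\langle r^k,x^k+x^{k+1}\rangle$. □

### 3.1 Feasibility results for slowly varying step sizes

The idea is to compare a run with itself $h$ cycles earlier. The difference can hardly change sign without losing norm. A large $r^k$ therefore forces a long drift of the prices, and the next lemma, combined with Proposition 2.1, excludes such a drift.

**Lemma 3.2.** *Under (3.3), $\sup_kd(x^k)/\alpha_k<\infty$.*

*Proof.* Write $d_k=d(x^k)$ and $R=C^2/\mu$. If $d_k\ge R\alpha_k$, Propositions 2.1 and 2.2 give $d_{k+1}^2\le d_k^2-\mu\alpha_kd_k$, so that $d_{k+1}\le d_k-\mu\alpha_k/2$. As $\sum\alpha_k=\infty$, we have $d_k<R\alpha_k$ infinitely often.

Also $d_{k+1}\le d_k+C\alpha_k$ for all $k$. With $R'=R+C+\mu/2$, the inequality $d_k\le R'\alpha_k$ therefore implies $d_{k+1}\le(R+C)\alpha_k$. For large $k$, this is at most $R'\alpha_{k+1}$. □

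**Definition 3.1.** A *move* $w\to w'$ in $\mathbb R^n$ is one of the following.

- A *transfer*: $w'=w-pe_j+p'e_{j'}$, where $j\ne j'$, $\ p,p'\in(0,1]$, $\ \rho^{-1}\le p/p'\le\rho$ and $pw_j\ge p'w_{j'}$. Its *weight* is $\varepsilon=\|w\|^2-\|w'\|^2+4$.
- A *contraction*: $w'_j=\theta_jw_j$ with $\theta_j\in[0,1]$ for all $j$. Its weight is $\varepsilon=\|w\|^2-\|w'\|^2$.

A *path* is a finite succession of moves, and its weight is the sum of their weights. A sequence $\xi^0,\dots,\xi^N$ is *coherent* if, for all $1\le h\le k<N$, some path with at most $m$ transfers leads from $\xi^k-\xi^{k-h}$ to $\xi^{k+1}-\xi^{k+1-h}$.

The negative of a path is a path of the same weight. Every transfer satisfies
$$\varepsilon\ge2(pw_j-p'w_{j'})+2\ge2,\tag{3.4}$$
so it raises $\|w\|^2$ by at most $2$. Moreover, every move satisfies
$$\|w'-w\|^2\le\varepsilon,\qquad\big|\,\|(w')^+\|^2-\|w^+\|^2\big|\le\varepsilon.\tag{3.5}$$
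For contractions this follows coordinatewise. For transfers, the first bound follows from (3.4). For the second, combine $((s+\eta)^+)^2\le(s^+)^2+2s^+\eta+\eta^2$ with $pw_j^+\ge p'w_{j'}^+$. This shows that $\|w^+\|^2$ rises by at most $2$, and by symmetry so does $\|w^-\|^2$. Their sum changes by $4-\varepsilon$, so the change of $\|w^+\|^2$ lies in $[2-\varepsilon,2]$.

**Lemma 3.3.** (i) *If $\alpha_k\equiv\alpha$, then $\xi^k=x^k/(\alpha\bar p)$, $0\le k\le N$, is coherent.*

(ii) *Under (3.3), there is $\Gamma<\infty$, depending on the run, with the following property. For every $N\ge1$, every sequence $k_\nu\to\infty$ has a subsequence along which the limits*
$$\xi^k=\lim_\nu\frac{x^{k_\nu+k}-x^{k_\nu}}{\alpha_{k_\nu}\bar p},\qquad0\le k\le N,$$
*exist and form a coherent sequence of diameter at most $\Gamma\sqrt N$. Moreover, $\xi^{k+1}-\xi^k=\lim_\nu r^{k_\nu+k}/\bar p$.*

*Proof.* (i) Let $w=(\varphi_{i-1,k}-\varphi_{i-1,k-h})/(\alpha\bar p)$, $j=j(i,k-h)$ and $j'=j(i,k)$. Adding the two optimality inequalities from (1.3) gives
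$$p_{ij}w_j\ge p_{ij'}w_{j'}.\tag{3.6}$$
Before projection, job $i$ changes $w$ into $w-(p_{ij}e_j-p_{ij'}e_{j'})/\bar p$. This is a transfer if $j\neq j'$, and no change otherwise. The projections then act as a contraction, since $s^+-u^+=\theta(s-u)$ for some $\theta\in[0,1]$.

(ii) The subiterates of the $N$ cycles, shifted and scaled in the same way, are bounded. Pass to a subsequence along which they converge, the choices (1.3) are fixed, and the contraction factors converge. Inequality (3.6) holds for any step sizes, and $\alpha_{k_\nu+k}/\alpha_{k_\nu}\to1$. So the argument of (i) applies to the limits and gives coherence. The same ratio limit gives the last assertion.

Finally, apply Proposition 2.1 with $x$ the point of $X^*$ nearest to $x^{k_\nu}$. If $R$ is the supremum in Lemma 3.2, the diameter is at most $2\sqrt{R^2+NC^2}/\bar p$. □

The next lemma is the source of the exponent $q$. Following gaps between ordered coordinates is a device also used for consensus dynamics; compare [12].

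**Lemma 3.4.** *Let a path have weight $E^2$, and put $\kappa=2(7\rho)^q$. Then each coordinate is either at least $-\kappa E$ along the whole path, or at most $\kappa E$ along the whole path.*

*Proof.* Suppose that coordinate $j_0$ takes a value $\ge M$ and a value $\le-M$, where $M>\kappa E$. Define
$$V_i(w):=\min_{|U|=i}\|w^+_{U^c}\|,\qquad M_i:=\frac{M}{2(7\rho)^i},\qquad0\le i\le q.$$
Note that $M_i>E$. We show by induction that $V_i\ge M_i$ along the path. For $i=0$, (3.5) gives $V_0^2\ge M^2-E^2\ge M_0^2$.

Assume the claim for some $i<q$, and put $\lambda=M_{i+1}$. Suppose that $V_{i+1}(w^\circ)<\lambda$ at a point $w^\circ$ of the path. Fix a minimizing set $U$ for $w^\circ$, and let $F(w)=\|w^+_{U^c}\|$. Call a point of the path *good* if $F(w)\le3\lambda$.

At a good point, each $j\in U$ satisfies $(w_j^+)^2+F(w)^2\ge V_i(w)^2\ge49\rho^2\lambda^2$. Hence
$$w_j>6\rho\lambda\ge2\rho\,w_{j'}^+\qquad(j\in U,\ j'\notin U).\tag{3.7}$$
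We claim that a move of weight $\varepsilon$ starting at a good point changes $F^2$ by at most $\varepsilon$ in absolute value.

- This is clear for contractions and for transfers within $U$.
- For transfers within $U^c$, it follows from (3.5).
- Transfers from $U^c$ to $U$ are excluded by (3.7).
- A transfer from $j\in U$ to $j'\notin U$ raises $F^2$ by an amount in $[0,\,2p'w_{j'}^++1]$. By (3.7), $pw_j\ge2p'w_{j'}^+$. So (3.4) gives $\varepsilon\ge2p'w_{j'}^++2$.

Consequently, $F^2<\lambda^2+E^2<2\lambda^2$ on the maximal stretch of consecutive good points containing $w^\circ$. By (3.5), a point adjacent to this stretch would have $F<\sqrt2\lambda+E<3\lambda$, and so would be good. Thus the whole path is good. If $j_0\in U$, then $w_{j_0}$ is always positive. If $j_0\notin U$, then always $w_{j_0}\le3\lambda<M$. Both are impossible, which completes the induction.

Moves have length at most $E$, so some point $w$ of the path has $|w_{j_0}|\le E$. Since $V_q(w)>E$, at least $q+1$ coordinates other than $j_0$ are positive there. The same argument for the negative path shows that at least $q+1$ coordinates other than $j_0$ are negative at this point. Hence $n\ge2q+3$, contradicting the definition of $q$. □

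**Lemma 3.5.** *Let $\beta\in(1/2,1)$, and let $\xi^0,\dots,\xi^N$ be coherent with diameter $D$. Then*
$$\|\xi^N-\xi^{N-1}\|\le K_{n,\beta}\big(\rho^q\sqrt m+\rho^{2q}DN^{-\beta}\big).$$

*Proof.* Fix an integer $L=L(n,\beta)$ with $L>4\sqrt n(L+1)^\beta$. Put $J=\lceil(16n\kappa)^2\rceil$ and $B=JL$, so that $B+1\le K_{n,\beta}\rho^{2q}$. For $1\le h\le k\le N$, define
$$W(h,k)=\|\xi^k-\xi^{k-h}\|,\qquad\tau(h,k)=h+\frac{N-k}B,\qquad Q(h,k)=\frac{W(h,k)}{\tau(h,k)^\beta}.$$
Let $(h,k)$ maximize $Q$, and write $W,\tau,Q$ for the values there. Then $\|\xi^N-\xi^{N-1}\|=Q(1,N)\le Q$.

If $W^2\le4mBh$, then $Q\le2\sqrt{mB}$. If $k<(B+1)h$, then $\tau\ge N/(B+1)$, so $Q\le D((B+1)/N)^\beta$. Either bound proves the lemma. We show that the remaining case, $W^2>4mBh$ and $k\ge(B+1)h$, cannot occur.

Concatenate the paths through the points $\xi^s-\xi^{s-h}$ for $k-Bh\le s\le k$. There are at most $mBh$ transfers, so
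$$W(h,s)^2\ge W^2-2mBh>W^2/4\qquad(k-Bh\le s\le k).$$
By maximality, $W(h,k-Bh)\le Q(\tau+h)^\beta\le2W$. The concatenated path therefore has weight at most $4W^2-W^2+4mBh\le4W^2$.

Cut the range of $s$ into $J$ intervals of length $Lh$. On one of them, say $[k'-Lh,k']$, the path has weight $E^2\le4W^2/J$. Thus $2n\kappa E\le W/4$. By Lemma 3.4, there is $\sigma\in\{-1,1\}^n$ such that every point $w$ of this part satisfies
$$\langle\sigma,w\rangle\ge\|w\|_1-2n\kappa E\ge\|w\|-W/4 .$$
Add this inequality over the points $w=\xi^{k'-ih}-\xi^{k'-(i+1)h}$, $0\le i<L$. The result is $\sqrt n\,W(Lh,k')\ge LW/4$. Since $k-k'\le Bh$, we also have $\tau(Lh,k')\le(L+1)\tau$. The choice of $L$ now gives $Q(Lh,k')>Q$, a contradiction. □

**Theorem 3.1.** *Consider the iteration (1.3)–(1.4).*

(i) *If $\alpha_k\equiv\alpha$ and $\beta\in(1/2,1)$, then for every $N\ge1$,*
$$\operatorname{ov}(y^{N-1})\le\|r^{N-1}\|\le K_{n,\beta}\Big(\bar p\rho^q\sqrt m+\rho^{2q}\,\frac{d(x^0)/\alpha+C\sqrt N}{N^\beta}\Big).$$

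(ii) *Under (3.3), $\limsup_k\|r^k\|\le K_n\bar p\rho^q\sqrt m$, and*
$$\limsup_{k\to\infty}\operatorname{ov}(y^k)\le K_n\bar p\min\{m,\rho^q\sqrt m\}.$$

(iii) *If (3.3) holds, $\alpha_k\to0$ and $X^*$ is bounded, then*
$$\limsup_{k\to\infty}\operatorname{cost}(y^k)\le f^*+K_n\bar p\rho^q\sqrt m\,\max_{x\in X^*}\|x\|.$$

*Proof.* (i) By Proposition 2.1, the points $x^0,\dots,x^N$ lie within distance $d(x^0)+\alpha C\sqrt N$ of one point of $X^*$. Apply Lemmas 3.1, 3.3(i) and 3.5.

(ii) Let $R_\infty=\limsup_k\|r^k\|$. Fix $N$ and choose $k_\nu$ with $\|r^{k_\nu+N-1}\|\to R_\infty$. Lemmas 3.3(ii) and 3.5, with $\beta=3/4$, give
$$R_\infty/\bar p\le K_n\big(\rho^q\sqrt m+\rho^{2q}\Gamma N^{-1/4}\big).$$
Let $N\to\infty$. Then use Lemma 3.1 and the trivial bound $\operatorname{ov}(y^k)\le m\bar p$.

(iii) Lemma 3.2 gives $d(x^k)\to0$. Combine this with (ii) and Lemma 3.1. □

**Remark 3.1.** No general-position assumption is made, so any number of jobs may be tied at the optimal prices. Fix $n$, $\rho$ and $\epsilon>0$, and suppose that all $t_j\le m\bar p$. Then (i) gives overload $O(\bar p\sqrt m)$ whenever $N\ge m^{1+\epsilon}$ and $\alpha\ge d(x^0)/(C\sqrt N)$.

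### 3.2 Feasibility result for identical processing times

The following proof uses subset sums with concave thresholds, as in the analysis of greedy carpooling; compare [13].

**Theorem 3.2.** *If $\rho=1$ and (3.3) holds, then $\limsup_k\operatorname{ov}(y^k)\le2(n-1)\bar p$.*

*Proof.* Fix $\epsilon>0$, put $b_s=(2+\epsilon)(n-s)+\epsilon$, and define
$$\Psi(w):=\max_{S\subseteq\{1,\dots,n\}}\{w(S)-b_1-\dots-b_{|S|}\}\ge0.$$
Consider a move $w\to w'$, and a maximizing set $S$ for $w'$ with $s=|S|$. Then $w'_j\ge b_s>0$ on $S$, and $w'_j\le b_{s+1}$ off $S$.

We claim that $w(S)\ge w'(S)$. For a contraction, this follows from positivity on $S$. A transfer has $p=p'$, so it can raise $w(S)$ only if $j\notin S$ and $j'\in S$. But then $w'_{j'}-w'_j\le2p\le2<b_s-b_{s+1}$, which is impossible. Hence $\Psi(w)\ge\Psi(w')$, and in case of equality $S$ is also maximizing for $w$.

Let $\psi=\limsup_k\Psi(r^k/\bar p)$. Apply Lemma 3.3(ii) with $\Psi(r^{k_\nu+N-1}/\bar p)\to\psi$. Along the path through the points $\xi^{k+1}-\xi^k$, the function $\Psi$ is nonincreasing, starts at a value $\le\psi$ and ends at $\psi$. It is therefore constant, and a maximizing set $S$ for the last point is maximizing throughout. Thus
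$$N\psi\le(\xi^N-\xi^0)(S)\le\Gamma\sqrt{nN}.$$
As $N$ is arbitrary, $\psi=0$. Taking singletons in the definition of $\Psi$ gives $\limsup_k\max_jr_j^k\le b_1\bar p$. Let $\epsilon\to0$ and use Lemma 3.1. □

### 3.3 Feasibility result for Algorithm 3.2

**Theorem 3.3.** *The step sizes of Algorithm 3.2 satisfy (3.3) and tend to zero. Hence $f(x^k)\to f^*$, and Theorems 3.1(ii), 3.1(iii) and 3.2 apply under their remaining hypotheses. Each run of Algorithm 3.2 is also a run of Algorithm 3.1 with variable $\gamma_k\in[\underline\gamma,2\gamma]$, where $\underline\gamma>0$ depends on the run.*

*Proof.* If $l$ stayed bounded, the record would eventually rise by a fixed amount in every cycle. This contradicts $f\le f^*$. So $l\to\infty$, which gives $\Delta_k\to0$ and $\Delta_{k+1}/\Delta_k\to1$. Also $\Delta_k\ge\delta_0/\sqrt k$ for $k\ge1$, and (3.3) follows.

By Lemma 3.2, $f^*-f(x^k)\le C\,d(x^k)=O(\Delta_k)$. Step 2 gives
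$$\Delta_k/2\le f^k_{lev}-f(x^k)\le\Delta_k+f^*-f(x^k).$$
So $\gamma_k:=\gamma\Delta_k/(f^k_{lev}-f(x^k))$ has the stated bounds. □

## 4 Worst-case examples

We begin by showing that the ratio condition in (3.3) cannot be dropped, even when $\rho=1$.

**Proposition 4.1.** *Let $\{\alpha_k\}$ be a prescribed bounded sequence with $\eta:=\limsup_k|\alpha_{k-1}/\alpha_k-1|>0$. For every integer $B\ge2$, there are an instance with two machines and $4B$ unit jobs, and an initial point, for which*
$$\limsup_k\operatorname{ov}(y^k)\ge\min\{B,\ (B-1)\eta/2-1\}.$$

*Proof.* Take $t=(2B,2B)$ and zero costs, except that the last $B$ jobs have a prohibitive cost on machine 2. Start at $x^0=\Lambda\mathbf 1$ with $\Lambda$ large. Each job preserves $x_1+x_2$ and changes $u:=x_1-x_2$ by $\pm\alpha_k$. The first $3B$ jobs move $u$ towards zero. Thus $u$ stays bounded, and no projection is active.

If these $3B$ jobs all choose one machine, then $\operatorname{ov}(y^k)\ge B$. Otherwise they leave $|u|\le\alpha_k$, so that $|u^{k+1}-B\alpha_k|\le\alpha_k$. If the latter occurs in cycles $k-1$ and $k$, then
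$$\operatorname{ov}(y^k)=\frac{|u^{k+1}-u^k|}{2\alpha_k}\ge\frac{B-1}2\Big|\frac{\alpha_{k-1}}{\alpha_k}-1\Big|-1.\qquad\square$$

The remaining examples are assembled from *blocks*. There are $n'$ *working* machines, each of capacity $2m/(n'+1)$. There may also be a *spare* machine of capacity $3m$. All processing times are at most $3$, so the price of the spare machine stays zero if it starts at zero. On the working machines we write $z=x-\Lambda\mathbf 1$.

A block consists of $n'+1$ consecutive jobs.

- The first job has two permitted options, with load vectors $u$ and $u'$ on the working machines. The vector $0$ stands for the spare machine.
- Then, for each working machine $j$, comes one job of time $2-o_j$ permitted only on $j$, where $o\in[-1,1]^{n'}$.

Costs are $-\Lambda p_{ij}$ on permitted working machines, zero on a permitted spare machine, and prohibitive elsewhere. Adding a constant makes all costs positive without changing the run. Unspecified times of a job equal one of its specified times, or $1$ if there is none.

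Suppose that $z$ stays in a given bounded set. We may then take $\Lambda$ and the prohibitive costs so large that only permitted options are chosen and no working price is projected. A block then contributes a constant minus
$$\phi(z)=\max\{\langle o-u,z\rangle,\langle o-u',z\rangle\}$$
to $f$. It performs the step $z\mapsto z-\alpha g$, where $g$ is the gradient of an active piece of $\phi$. The vector of working loads minus capacities in cycle $k$ is exactly $(z^{k+1}-z^k)/\alpha_k$.

We use the following blocks, where $p\in(0,1]$ and $p'\in[0,1]$.

| $\phi(z)$ | $u$ | $u'$ | $o$ |
|---|---|---|---|
| $\lvert pz_j-p'z_{j'}\rvert$ | $2pe_j$ | $2p'e_{j'}$ | $pe_j+p'e_{j'}$ |
| $z_1^+$ | $e_1$ | $0$ | $e_1$ |
| $z_1^-$ | $e_1$ | $0$ | $0$ |
| $\pm z_1$ | $0$ | $0$ | $\pm e_1$ |

In the first three rows, $o$ is a convex combination of $u$ and $u'$. Hence the linear relaxation is feasible whenever the blocks of the last row cancel.

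### 4.1 Sharpness of Theorem 3.1

Call a transfer $w\to w-v$ *strict* if $\langle v,w\rangle>0$.

**Lemma 4.1.** *Let $\rho\ge2$ and $b\ge4$. There is $w_0\in\mathbb R^n$ with $\|w_0\|_\infty\ge b\rho^q$ that can be led to $-w_0$ by at most $K_n(b^2+b\rho^q)$ strict transfers.*

*Proof.* We describe four operations on a pair of coordinates. Their negatives are available as well. Let $\mathcal K=\{(s,s'):s,s'>0,\ \rho^{-1}\le s/s'\le\rho\}$.

*Rotation.* Let $P\ne P'$ be points of $\mathcal K$ with equal norms and $\|P-P'\|\le1$. The vector $v=P-P'$ is orthogonal to $P+P'\in\mathcal K$, and $\langle v,P\rangle=\|v\|^2/2>0$. So $P\to P'$ is a strict transfer. Hence any two points of $\mathcal K$ of norm $R$ are joined by $O(R+1)$ strict transfers.

*Zigzag.* Put $\eta=c-c'$. The step $(c+\frac14,c-\frac14)\to(c'-\frac14,c'+\frac14)$ has $p=\frac12+\eta$, $p'=\frac12-\eta$ and $\langle v,w\rangle=\frac14+2\eta c$. It is a strict transfer if $|\eta|\le\frac16$ and $|\eta c|<\frac18$. The same holds with the two coordinates exchanged.

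*Growth.* Let $P,P'\in\mathcal K$ with $4\le\|P\|\le\|P'\|$. Rotate $P$ to a point $(c+\frac14,c-\frac14)$, where $c>2$. Zigzag, raising $c^2$ by at most $\frac18$ at each step, until the norm is $\|P'\|$. Then rotate to $P'$. This takes $O(\|P'\|+\|P'\|^2-\|P\|^2)$ strict transfers.

*Flip.* Start at $(-b,\rho b)$. Make $\lceil2b\rceil$ equal strict transfers in the direction $(1,-1/\rho)$, ending at the orthogonal projection $P$ of the starting point on the line $s'=\rho s$. The squared norm drops by at most $4b^2$. Also $P\in\mathcal K$ and $\|P\|=b(\rho^2-1)/\sqrt{1+\rho^2}\ge b$. Growth then leads to $(b,\rho b)$. In total, $O(b^2+b\rho)$ transfers are used.

If $n=2$, take $w_0=(b+\frac14,b-\frac14)$. Zigzag from $c=b$ to $c=-b$ in $T$ equal steps, where $T$ is the least odd integer above $16b^2$. The path ends at $-w_0$.

If $n\ge3$, take
$$w_0=(b\rho^q,\dots,b\rho,\ b,\ -b\rho,\dots,-b\rho^q),$$
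followed by an unused zero coordinate when $n$ is even. A flip or its negative changes the sign of the value of middle rank. Once that sign is suitably set, a rotation exchanges any two values of adjacent rank. Reverse the order by $\binom{2q+1}2$ such exchanges, and finally make the middle value $-b$. The result is $-w_0$. □

**Theorem 4.1.** *Let $n\ge2$, $\rho\ge2$ and $m\ge m_0(n)$. Suppose that the step size is a given constant, or is generated by Algorithm 3.2 with $\gamma\le1/3$. There are an instance with $n$ machines, at most $m$ jobs and time ratio at most $\rho$, and an initial point, such that*
$$\limsup_{k\to\infty}\operatorname{ov}(y^k)\ge c_n\,\bar p\min\{m,\rho^q\sqrt m\},\qquad c_n>0.$$

*Proof.* Apply Lemma 4.1 with $b=c_n\sqrt m$. If $q\ge1$, use $\min\{\rho,m^{1/(2q)}\}$ in place of $\rho$. For small $c_n$ and large $m$, we obtain strict transfers $w_s=w_{s-1}-v_s$, $1\le s\le T$, with
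$$w_T=-w_0,\qquad(n+1)T\le m,\qquad\|w_0\|_\infty\ge c_n\min\{m,\rho^q\sqrt m\}.$$
Use $n$ working machines and the blocks $|\langle v_s,z\rangle|$, $s=1,\dots,T$. Then $\bar p\le2$, and $C$ does not depend on the costs.

Start a cycle of step size $\alpha$ at $z=\lambda w_0$. If $\lambda/\alpha$ is close enough to $1$, strictness shows that $z=\alpha w_s+(\lambda-\alpha)w_0$ after $s$ blocks. The cycle thus ends at $(\lambda-2\alpha)w_0$. The same holds with all signs reversed. It follows that $z^k=(-1)^k\lambda_kw_0$ is a trajectory for all large $k$, provided that
$$\lambda_k+\lambda_{k+1}=2\alpha_k,\qquad\lambda_k/\alpha_k\to1.\tag{4.1}$$

For a constant step size, take $\lambda_k=\alpha$. For Algorithm 3.2, (3.2) gives
$$f(x^k)-f^{k-1}_{rec}\le C^2\alpha_{k-1}=\gamma\Delta_{k-1}<\Delta_k/2\qquad(k\ge1).$$
So $l$ increases in every cycle after the first, and $\alpha_k=\gamma\delta_0/(C^2\sqrt{k-1})$ for $k\ge2$. Take $\lambda_k=2\sum_{i\ge0}(-1)^i\alpha_{k+i}$. By convexity of $\{\alpha_k\}_{k\ge2}$, this sequence is nonincreasing for $k\geq2$. Hence $\alpha_k\le\lambda_k\le\alpha_{k-1}$ for $k\ge3$, and (4.1) holds.

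Each block map is onto. Indeed, $z'$ is reached without a tie from $z'+\alpha v_s$ if $\langle v_s,z'\rangle\ge0$, and from $z'-\alpha v_s$ otherwise. So the trajectory extends backwards to an initial point. It is bounded, and we now choose $\Lambda$ and the prohibitive costs. For large $k$, the loads minus capacities alternate between $2w_0$ and $-2w_0$, which proves the claim. □

**Remark 4.1.** For $\rho=1$ and $n\ge3$, the vector $(q,q-1,\dots,-q)$ is reversed by strict transfers with $p=p'=1$. The same construction gives overload $q\bar p$. Thus the order $n\bar p$ in Theorem 3.2 is also sharp.

### 4.2 Failure of Algorithm 3.1 with a constant relaxation parameter

In the last example, two prices change places in every cycle, and the term deleted in Algorithm 3.2 keeps this oscillation alive. We move a price by many nearly parallel approximate projections, a device known from the theory of alternating projections; see [14].

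**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every $\gamma\in(0,2)$ there is $\rho_\gamma$ such that, for every $\delta_0>0$ and for arbitrarily large $m$, there are an instance with $n=4$, $\bar p\le3$ and $\rho\le\rho_\gamma$, and an initial point, on which Algorithm 3.1 with $\gamma_k\equiv\gamma$ satisfies*
$$\operatorname{ov}(y^k)\ge cm\qquad\text{for all }k\ge0.$$

*Proof.* We use three working machines and a spare one. The construction has three integer parameters: a large absolute constant $H\ge84$, an integer $A\ge4$ that is large in terms of $H$ and $\gamma$, and an arbitrary multiple $B$ of $A$. All $O$-constants below are absolute.

*The shift.* Put $\theta_s=s\pi/(2A)$ and $v_s=\sin\theta_s\,e_j-\cos\theta_s\,e_{j'}$. The *shift* $(j,j')$ consists of $20B/A$ copies of the block $|\langle v_s,z\rangle|$, for $s=1,\dots,A$ in turn. Its time ratios are at most $1/\sin\theta_1\le A$. The $s$th group of blocks moves $z$ only along $v_s$. It ends with $|\langle v_s,z\rangle|\le\alpha$ if it starts with $|\langle v_s,z\rangle|\le20B\alpha/A$.

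Suppose that initially $|z_j|\le8B\alpha$ and $|z_{j'}|\le2\alpha$. Let $\nu_s=\langle v_s,z\rangle$ and $\tau_s=z_j\cos\theta_s+z_{j'}\sin\theta_s$ be evaluated after group $s$, or at the start when $s=0$. Then
$$\tau_s=\tau_{s-1}\cos\theta_1-\nu_{s-1}\sin\theta_1,$$
and group $s$ starts with $\langle v_s,z\rangle=\tau_{s-1}\sin\theta_1+\nu_{s-1}\cos\theta_1$. By induction, $|\tau_s|\le|\tau_0|+2s\theta_1\alpha\le9B\alpha$, and $|\nu_s|\le\alpha$ for $s\ge1$. Hence the shift ends with
$$|z_j|\le\alpha,\qquad z_{j'}=\tau_0+O(B\alpha/A),\qquad|z_{j'}|\le|\tau_0|+4\alpha,$$
where $\tau_0$ is the initial value of $z_j$.

*The instance.* The blocks come in this order:

1. $B$ blocks $-z_1$, followed by the shift $(1,3)$;
2. $HB$ blocks $z_1^+$;
3. the shifts $(2,1)$ and $(3,2)$;
4. $10B$ blocks $z_1^-$, then $2B$ blocks $z_1$, then $10B$ blocks $z_1^+$, then $B$ blocks $-z_1$.

Thus $m=4(H+84)B$ and $\rho\le A$. Since $3\le C_i\le4$, we have $12HB\le C\le32HB$. The linear blocks cancel, so $f$ equals a constant minus
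$$\Phi(z)=HBz_1^++\Phi_0(z),\qquad10B|z_1|\le\Phi_0(z)\le80B\|z\|.$$

Suppose that
$$|z^k_1|\le3B\alpha_k,\qquad|z^k_2|\le8B\alpha_k,\qquad|z_3^k|\le2\alpha_k.\tag{4.2}$$
Part 1 adds $B\alpha_k$ to $z_1$ and moves the result to coordinate 3. Part 2 preserves $|z_1|\le\alpha_k$. Part 3 moves $z_2$ to coordinate 1 and $z_3$ to coordinate 2. Part 4 sends $z_1$ to $\min\{z_1^+,2B\alpha_k\}-B\alpha_k+O(\alpha_k)$. Therefore
$$\begin{aligned}z_1^{k+1}&=\min\{(z_2^k)^+,2B\alpha_k\}-B\alpha_k+O(B\alpha_k/A),\\ z_2^{k+1}&=z_1^k+B\alpha_k+O(B\alpha_k/A),\qquad|z_3^{k+1}|\le\alpha_k.\end{aligned}\tag{4.3}$$

*The step sizes.* Put $\bar\alpha_k=\gamma\Delta_k/C^2$ and $\omega=\gamma HB^2/C^2$, so that $\gamma/(1024H)\le\omega\le1/100$. By Step 2 of the algorithm, $\alpha_0=\bar\alpha_0$, and for $k\ge1$,
$$\alpha_k=\bar\alpha_k+\frac{\gamma}{C^2}\big(\Phi(z^k)-\tilde\Phi_k\big),\qquad0\le\tilde\Phi_k\le\min_{k'<k}\Phi(z^{k'}).\tag{4.4}$$

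Start at $z^0=(-2B\alpha_0,3B\alpha_0,0)$. We prove (4.2) and the following by induction:
$$k\text{ even:}\quad z_1^k<0,\quad z_2^k\ge2B\alpha_k,\quad|\alpha_k/\bar\alpha_k-1|\le\omega/10;\tag{4.5}$$
$$k\text{ odd:}\quad z_2^k\le0,\quad\omega/2\le\alpha_k/\bar\alpha_k-1\le2\omega.\tag{4.6}$$
They hold for $k=0$. Suppose that they hold for all indices below $k$. Then (4.3) gives
$$z_1^{s}=(-1)^{s-1}B\alpha_{s-1}\big(1+O(1/A)\big),\qquad1\le s\le k.\tag{4.7}$$
In particular, $z_1^k<0$ for even $k$.

By (3.2), (4.2) and (4.3), both $z^k$ and the last even-indexed iterate before it have norm $O(B\bar\alpha_k)$. The latter has a negative first coordinate, so $\tilde\Phi_k=O(B^2\bar\alpha_k)$. Now (4.4) becomes
$$\alpha_k=\bar\alpha_k+\omega(z_1^k)^+/B+O(\omega\bar\alpha_k/H).$$
For odd $k$, (4.7) and (3.2) give $0.9\bar\alpha_k\le z_1^k/B\le1.5\bar\alpha_k$. So for large $H$, the step size bounds in (4.5) and (4.6) hold. They imply $\alpha_{k-1}\le1.5\alpha_k$, and then (4.2) follows from (4.3) and (4.7).

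It remains to check $z_2^k$. For $k=1$, we have $z_2^1=-B\alpha_0(1+O(1/A))<0$. For $k\ge2$, (4.3) and (4.7) give
$$z_2^k/B=\alpha_{k-1}+(-1)^k\alpha_{k-2}+O(\bar\alpha_k/A).$$
Since $\bar\alpha_k$ is nonincreasing, the step size bounds yield
$$\alpha_{k-1}-\alpha_{k-2}\le-0.4\,\omega\bar\alpha_k\quad(k\text{ odd}),$$
$$\alpha_{k-1}+\alpha_{k-2}-2\alpha_k\ge0.2\,\omega\bar\alpha_k\quad(k\text{ even}).$$
If $A$ is a sufficiently large multiple of $H/\gamma$, these margins absorb the error term. This completes the induction.

The trajectory is bounded by $O(B\alpha_0)$ for any tie-breaking, so $\Lambda$ and the prohibitive costs can be chosen as required. For even $k$, we have $z_1^{k+1}-z_1^k\ge B\alpha_k/2$. For odd $k$, we have $z_2^{k+1}-z_2^k\ge2B\alpha_{k+1}\ge B\alpha_k$. Hence
$$\operatorname{ov}(y^k)\ge\frac B2=\frac m{8(H+84)}$$
for every $k$, and we may take $\rho_\gamma=A$. □

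In this example $\Phi(z^k)>0$ for all $k$, so the stopping test of [1] never applies. Also $z^k\to0$, which is optimal. The dual values thus converge while every cycle assignment is badly infeasible. On the same instances, Algorithm 3.2 has limiting overload $O(\rho_\gamma\sqrt m)$.

## 5 Conclusions

For a fixed number of machines, $\rho\ge2$ and large $m$, the worst limiting overload of the cycle assignments under slowly varying step sizes has order $\bar p\min\{m,\rho^{\lfloor(n-1)/2\rfloor}\sqrt m\}$. For $\rho=1$ it is at most $2(n-1)\bar p$. Neither averaging, rounding nor a random order is needed. Algorithm 3.2 has these guarantees, whereas Algorithm 3.1 with a constant relaxation parameter does not.

We have not determined the best dependence of $K_n$ on $n$; our proof gives a constant exponential in $n$. The example of Theorem 4.2 needs $\rho$ to be large in terms of $\gamma$, so the behaviour of Algorithm 3.1 for small $\rho$ also remains open.
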